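# SOLVABILITY AND TWO-SIDED STABILITY OF METRICALLY REGULAR STOCHASTIC GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability theorem of Liu, Römisch and Xu for stochastic generalized equations (SGE) assumes that the perturbed problem is solvable, and it bounds only the deviation of perturbed solutions from true ones. We prove solvability and the reverse estimate for finite dimensional, metrically regular SGE with a piecewise Lipschitz graph, when the deterministic term is convex valued or the integrand is single valued. The conclusions hold for all small right-hand sides outside an exceptional set. The volume of this set is bounded by a power of the distance from the perturbation to a function with small Lipschitz constant. For sample average approximation of square integrable Lipschitz integrands, and of hypomonotone integrands with Lipschitz mean, a nonsingular covariance at an interior solution yields a solution within $O_p(N^{-1/2})$ of it. For bounded, uniformly Lipschitz integrands with an additive noise of bounded conditional density, we estimate the Hausdorff distance between the solution sets, with exponentially small failure probability. An example shows that, without a condition on the noise, the sample average problem can be almost surely unsolvable for all large $N$.

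**Key words.** Stochastic generalized equations, metric regularity, existence of solutions, porosity, sample average approximation

**AMS subject classifications.** 90C15, 90C31, 90C33, 49J53.

## 1. Introduction.

We study the stochastic generalized equations (SGE)

$$0\in\mathbb E_P[\Gamma(x,\xi)]+\mathcal G(x),\qquad x\in\mathcal X,\tag{1.1}$$

where $\mathcal X\subset\mathbb R^n$ is compact, the values of $\Gamma$ and $\mathcal G$ are subsets of $\mathbb R^m$, and the expectation is Aumann's integral. Put $F_Q(x):=\mathbb E_Q[\Gamma(x,\xi)]$, $\Phi_Q:=F_Q+\mathcal G$ and $\Phi:=\Phi_P$. The perturbed problem is

$$y\in\Phi_Q(x),\qquad x\in\mathcal X.\tag{1.2}$$

Its solution set is $S_y(Q)$, and $S(Q):=S_0(Q)$. Measures are compared through

$$\mathscr D(Q,P):=\sup_{x\in\mathcal X}\mathbb D(F_Q(x),F_P(x)),\qquad \mathscr H(Q,P):=\max\{\mathscr D(Q,P),\mathscr D(P,Q)\}.$$

By Hörmander's theorem [2, Theorem II-18], these are the quantities used by Liu, Römisch and Xu [12].

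The main result of that paper [12, Theorem 3.1] assumes $S(Q)\neq\emptyset$ and bounds $\mathbb D(S(Q),S(P))$ through a growth function. If $\Phi$ is metrically regular at a solution $x^*$ with constant $\alpha$, it gives $d(x,S(P))\le\alpha\mathscr D(Q,P)$ for $x\in S(Q)$ near $x^*$. Le [11, Corollary 2] recently proved $\mathbb D(S(Q),S(P))\to0$ under weak convergence of measures, for jointly outer semicontinuous and uniformly integrable integrands. He too assumes solvability. Two questions remain: does the perturbed problem have a solution, and is every true solution close to a perturbed one?

There are two established approaches to these questions. The first uses a fixed point argument that works for every small continuous perturbation. It needs more than metric regularity, for instance convexity, subinvertibility, a single valued local inverse or a continuous selection of the inverse; see [3, 6, 7, 8, 9] and [12, Proposition 2.2]. The second is the Lyusternik–Graves theorem [4]. It needs only metric regularity, but the perturbation must have a small Lipschitz constant. Tian and Royset showed that sampling errors of Lipschitz integrands need not have this property [18], and that they do have it under separability or definability assumptions on the integrand [19].

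We require neither a stronger regularity property nor a small Lipschitz constant. We assume instead that the graph of the unperturbed mapping $\Phi$ is piecewise Lipschitz (Definition 2.3), and that $\mathcal G$ is convex valued or $\Gamma$ is single valued. The first condition holds for the sum of a Lipschitz function and a maximal monotone, polyhedral or closed semialgebraic mapping. Solutions need not be isolated, and $n$ may differ from $m$. Under these assumptions and metric regularity we obtain the following.

* Theorem 3.1 removes the solvability hypothesis and gives a two-sided estimate, for all small $y$ outside a set of small volume. The volume is controlled by the uniform distance from the perturbation to a function with small Lipschitz constant, which can be far smaller than $\mathscr H(Q,P)$.
* Theorem 4.1 and Corollary 4.2 treat $y=0$ and random $Q$. If the error is asymptotically constant near $x^*$ and its limit law has a density, a solution exists near $x^*$ with probability tending to one.
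* Theorem 4.3 treats bounded, uniformly Lipschitz integrands. The exceptional set for the empirical measure $P_N$ is then exponentially small. With an additive noise of bounded conditional density, $\mathbb H(S(P_N),S(P))\le\alpha'\mathscr H(P_N,P)+Ce^{-cN}$ holds with probability at least $1-Ce^{-cN}$, for any $\alpha'>\alpha$.

Theorem 5.1 shows that neither the exceptional set nor the conditions on the noise can be omitted.

The proof shows that the right-hand sides which a small perturbation can make unattainable form a porous set. It builds on an idea of Bates, Johnson, Lindenstrauss, Preiss and Schechtman [1]: a Lipschitz, linearly open function is close to an affine surjection on a definite portion of every ball. The passage from porosity to a covering estimate is classical [13].

Section 2 collects the tools, section 3 contains the main theorem, section 4 treats sampling, and section 5 gives the example.

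Norms are Euclidean, except that $\|(x,y)\|:=\max\{\|x\|,\|y\|\}$ on $\mathbb R^n\times\mathbb R^m$. We write $\mathcal B(z,r)$ for a closed ball, $\mathcal B$ for the unit ball, and $\sigma(A,u)$ for the support function of $A$. Further, $\mathbb D(A,A'):=\sup_{a\in A}d(a,A')$, $\mathbb H$ is the Hausdorff distance, $\|A\|:=\sup_{a\in A}\|a\|$, and $d(x,\emptyset):=\infty$. The letters $C,c$ denote positive constants that may change from line to line.

## 2. Preliminary results.

The following conditions are in force throughout sections 2–4.

ASSUMPTION 2.1.

*(a) $\Gamma$ has nonempty convex compact values, is upper semicontinuous (usc) in $x$ and measurable in $\xi$, and $\|\Gamma(x,\xi)\|\le\kappa(\xi)$ with $\mathbb E_P[\kappa]<\infty$;*

*(b) $\mathcal G$ has closed graph;*

*(c) $\mathcal G$ has convex (possibly empty) values, or $\Gamma$ is single valued.*

We consider only measures $Q$ with $\mathbb E_Q[\kappa]<\infty$, and put $\Phi_Q(x):=\emptyset$ for $x\notin\mathcal X$. Then $F_Q$ has nonempty convex compact values, and $\sigma(F_Q(x),u)=\mathbb E_Q[\sigma(\Gamma(x,\xi),u)]$. By Fatou's lemma $F_Q$ is usc, so $\Phi_Q$ has closed graph.

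### 2.1. Existence of a solution.

A standard separation and partition of unity argument reduces set-valued perturbations to single valued ones.

LEMMA 2.2. *Let $A\subset\mathcal X$ be compact. Let $F,\tilde F$ be usc on $A$ with nonempty convex compact values, and let $\mathbb D(F(x),\tilde F(x))\le\eta$ on $A$. Assume that $\mathcal G$ is convex valued or that $F,\tilde F$ are single valued. If*

$$y\in F(x)+w(x)+\mathcal G(x)$$

*has a solution in $A$ for every continuous $w:\mathbb R^n\to\eta\mathcal B$, then $y\in\tilde F(x)+\mathcal G(x)$ has a solution in $A$.*

*Proof.* In the single valued case, extend $\tilde F-F$ to such a $w$ by Tietze's theorem.

In the other case, translate $\mathcal G$ so that $y=0$, and suppose that $0\notin\tilde F(x)+\mathcal G(x)$ on $A$. Put $R:=\eta+\sup_A\|F\|$ and $\mathcal G_R(x):=\mathcal G(x)\cap R\mathcal B$. On the compact set $A_0:=\{x\in A:\mathcal G_R(x)\ne\emptyset\}$, the mapping $\tilde F+\mathcal G_R$ is usc and has convex compact values that omit $0$.

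Each point of $A_0$ therefore has a neighborhood on which one vector $u$ satisfies $\sigma(\tilde F(x)+\mathcal G_R(x),u)<0$. A partition of unity, sublinearity of $\sigma$ and normalization give a continuous unit vector field $u(x)$ on $A_0$ with this property. Extend $-\eta u$ to a continuous $w:\mathbb R^n\to\eta\mathcal B$. For $x\in A_0$,

$$\sigma\big(F(x)+w(x)+\mathcal G_R(x),u(x)\big)\le\sigma\big(\tilde F(x)+\mathcal G_R(x),u(x)\big)<0.$$

On the other hand, a solution of $0\in F(x)+w(x)+\mathcal G(x)$ in $A$ uses an element of $\mathcal G(x)$ of norm at most $R$. This is a contradiction. ∎

### 2.2. Piecewise Lipschitz graphs.

An *$L$-cell* in $\mathbb R^q$ is a set

$$D=\{z:\ a_i(z_1,\dots,z_{i-1})\le z_i\le b_i(z_1,\dots,z_{i-1}),\ i=1,\dots,q\},$$

where $a_i\le b_i$ are $L$-Lipschitz functions on $\mathbb R^{i-1}$. We also allow $a_i\equiv-\infty$ and $b_i\equiv+\infty$. Projecting $z_1,\dots,z_q$ successively onto their admissible intervals defines a retraction $\pi_D:\mathbb R^q\to D$. Its Lipschitz constant is bounded in terms of $q$ and $L$.

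Let $\mathscr Z(k,q,L)$ be the class of unions of at most $k$ sets $\theta(D)\subset\mathbb R^n\times\mathbb R^m$, where $D$ is a bounded $L$-cell in $\mathbb R^q$ and $\theta$ is $L$-bi-Lipschitz on $D$. This class is invariant under translations and dilations.

DEFINITION 2.3. *$\Phi$ is piecewise Lipschitz of dimension $q$ at $x^*\in S(P)$ if, for some $k$ and $L$, a set $Z\in\mathscr Z(k,q,L)$ is a neighborhood of $(x^*,0)$ in $\operatorname{gph}\Phi$.*

PROPOSITION 2.4. *Suppose that $\Phi=f+M$ on a neighborhood of $x^*$, where $f$ is single valued and Lipschitz and $M$ has closed graph. Then $\Phi$ is piecewise Lipschitz at $x^*$ in each of the following cases:*

*(i) $n=m$ and $M$ is maximal monotone, with $q=m$;*

*(ii) $\operatorname{gph}M$ is a finite union of closed convex sets, with $q=n+m$;*

*(iii) $\operatorname{gph}M$ is semialgebraic, with $q=n+m$.*

*Proof.* The map $(x,v)\mapsto(x,v+f(x))$ is bi-Lipschitz, so it suffices to consider $\operatorname{gph}M$.

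In case (i), restrict Minty's bi-Lipschitz parametrization of the graph [17, Theorem 12.15] to a small cube.

In case (ii), intersect the graph with a small ball. Each compact convex set is a bi-Lipschitz image of a cube of its own dimension, by radial rescaling from a relative interior point.

In case (iii), intersect the graph with a small ball and apply the Lipschitz cell decomposition [10, 16]. It states that a bounded semialgebraic set is a finite union of sets that, in suitable orthonormal coordinates, are built by successively taking graphs of Lipschitz functions and open bands between Lipschitz functions. After these functions are extended, the closures of the sets are $L$-cells. ∎

LEMMA 2.5. *Every nonempty relatively open subset $O$ of an $L$-cell contains a nonempty relatively open subset that is a bi-Lipschitz image of an open subset of some $\mathbb R^e$, $e\ge0$.*

*Proof.* We use induction on $q$, the case $q=0$ being trivial. Let $D'\subset\mathbb R^{q-1}$ be the cell defined by the first $q-1$ constraints. If $a_q<b_q$ at some point of $O$, then $O$ contains $O'\times I$, where $O'$ is nonempty and relatively open in $D'$ and $I$ is an open interval. Otherwise $O$ is the graph of $a_q$ over such a set $O'$. In either case, apply the induction hypothesis to $O'$. ∎

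### 2.3. Metric regularity.

The mapping $\Phi$ is *metrically regular at $x^*\in S(P)$ with constant $\alpha>0$* if

$$d(x,\Phi^{-1}(y))\le\alpha\,d(y,\Phi(x))\quad\text{for all }(x,y)\text{ near }(x^*,0).\tag{2.1}$$

We use a version for sets. Let $p=(p_x,p_y)$. A set $Z\subset\mathbb R^n\times\mathbb R^m$ is *$\alpha$-regular on $\mathcal B(p,r)$* if, for all $(x,y)\in Z\cap\mathcal B(p,r)$ and $y'\in\mathcal B(p_y,r)$, there is $x'$ with

$$(x',y')\in Z,\qquad\|x'-x\|\le\alpha\|y'-y\|.$$

This property passes to smaller balls. If (2.1) holds and $Z$ is a neighborhood of $(x^*,0)$ in $\operatorname{gph}\Phi$, then $Z$ is $\alpha$-regular on a small ball about $(x^*,0)$.

The next lemma is the Lyusternik–Graves theorem [4]. We include the proof because we need the radius to be uniform.

LEMMA 2.6. *Let $Z$ be closed and $\alpha$-regular on $\mathcal B((x^*,0),a)$. Let $0\le\lambda<1/\alpha$ and $\alpha_\lambda:=\alpha/(1-\alpha\lambda)$. Choose $b>0$ with*

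$$(1+2\alpha_\lambda)b\le a,\qquad 2b+\lambda(1+2\alpha_\lambda)b\le a.$$

*If $\ell:\mathbb R^n\to\mathbb R^m$ is $\lambda$-Lipschitz and $\|\ell(x^*)\|\le b$, then $Z^\ell:=\{(x,v+\ell(x)):(x,v)\in Z\}$ is $\alpha_\lambda$-regular on $\mathcal B((x^*,0),b)$.*

*Proof.* Let $(x,y)\in Z^\ell$ lie in this ball and let $\|y'\|\le b$. Put $x_0:=x$ and $v_0:=y-\ell(x)$. Recursively, put $v_{j+1}:=y'-\ell(x_j)$ and choose $x_{j+1}$ with $(x_{j+1},v_{j+1})\in Z$ and $\|x_{j+1}-x_j\|\le\alpha\|v_{j+1}-v_j\|$. By induction,

$$\|x_{j+1}-x_j\|\le\alpha(\alpha\lambda)^j\|y'-y\|,$$

and the choice of $b$ keeps all iterates in $\mathcal B((x^*,0),a)$. The limit $x'$ satisfies $(x',y')\in Z^\ell$ and $\|x'-x\|\le\alpha_\lambda\|y'-y\|$. ∎

### 2.4. Stable values.

We call $y$ an *$\eta$-stable value of $Z$ on $A\subset\mathbb R^n$* if, for every continuous $w:\mathbb R^n\to\eta\mathcal B$, there is $(x,v)\in Z$ with $x\in A$ and $v+w(x)=y$. The constants in this subsection depend only on $n,m,k,q,L$ and $\alpha$.

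LEMMA 2.7. *There is $c\in(0,1]$ with the following property. Let $Z\in\mathscr Z(k,q,L)$ be $\alpha$-regular on $\mathcal B(p,r)$, where $p\in Z$. Then, for some $y_0\in\mathcal B(p_y,r)$, every point of $\mathcal B(y_0,cr)$ is a $cr$-stable value of $Z$ on $\mathcal B(p_x,r)$.*

*Proof.* We may take $p=0$ and $r=1$. It suffices to find a $2c$-stable value $y_0\in\mathcal B$, since a constant of norm at most $c$ can be added to $w$. Suppose that no $c$ works. Then there are sets $Z^j$ satisfying the hypotheses that have no $(1/j)$-stable value in $\mathcal B$ on $\mathcal B$.

*Step 1: a limit set.* Discard the pieces of $Z^j$ that miss $\mathcal B(0,1+2\alpha)$. This preserves the hypotheses and creates no stable values. Along a subsequence, the number of pieces $\theta_i^j(D_i^j)$ is constant. After translating the cells we have $0\in D_i^j$ and $\|\theta_i^j(0)\|\le1+2\alpha$.

Along a further subsequence, the functions defining $D_i^j$ converge locally uniformly, the lower ones possibly to $-\infty$ and the upper ones possibly to $+\infty$. The limits define an $L$-cell $D_i$, and $\pi_{D_i^j}\to\pi_{D_i}$ locally uniformly. By the Arzelà–Ascoli theorem we may also assume that

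$$\Theta_i^j:=\theta_i^j\circ\pi_{D_i^j}\to\Theta_i\quad\text{locally uniformly on }\mathbb R^q.$$

Each $\Theta_i$ is $L$-bi-Lipschitz on $D_i$, so $Z_i:=\Theta_i(D_i)$ is closed. Put $Z^\infty:=\bigcup_iZ_i$.

Every point of $Z^\infty$ is a limit of points of $Z^j$. Conversely, a bounded sequence of points of $Z^j$ has bounded parameters in the cells, so its cluster points lie in $Z^\infty$. Hence $0\in Z^\infty$, and $Z^\infty$ is $\alpha$-regular on $\mathcal B(0,1/2)$.

*Step 2: a surjective derivative.* The finitely many closed sets $Z_i$ cover $Z^\infty\cap\operatorname{int}\mathcal B(0,1/2)$. One of them therefore contains a nonempty relatively open subset of this set. By Lemma 2.5 there are an open set $\Omega\subset\mathbb R^e$ and a bi-Lipschitz map $\varphi:\Omega\to D_i$ such that

$$(\chi,g):=\Theta_i\circ\varphi$$

maps $\Omega$ onto a nonempty relatively open subset of $Z^\infty\cap\operatorname{int}\mathcal B(0,1/2)$.

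Let $z_0\in\Omega$. By regularity, every $y'$ near $g(z_0)$ equals $g(z)$ for some $z\in\Omega$ with $\|z-z_0\|\le C\|y'-g(z_0)\|$. In particular $e\ge1$. By Rademacher's theorem we can choose $z_0$ where $g$ is differentiable. The last estimate then shows that $\nabla g(z_0)$ is onto. Let $J$ be a right inverse, and choose $\rho>0$ such that $z_0+J(\rho\mathcal B)\subset\Omega$ and

$$\|g(z_0+Ju)-g(z_0)-u\|\le\rho/2\qquad(\|u\|\le\rho).$$

*Step 3: a fixed point.* The continuous maps

$$(\chi^j,g^j)(u):=\Theta_i^j(\varphi(z_0+Ju))\in Z^j$$

converge to $(\chi,g)(z_0+Ju)$ uniformly on $\rho\mathcal B$. For large $j$ we thus have $\|\chi^j\|\le1$. Moreover, for every continuous $w$ with $\|w\|\le1/j$, the map

$$u\mapsto u+g(z_0)-g^j(u)-w(\chi^j(u))$$

sends $\rho\mathcal B$ into itself. By Brouwer's theorem it has a fixed point. So $g(z_0)\in\mathcal B$ is a $(1/j)$-stable value of $Z^j$ on $\mathcal B$, a contradiction. ∎

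PROPOSITION 2.8. *There are $C_1\ge1$ and $\gamma\in(0,1]$ with the following property. Let $Z\in\mathscr Z(k,q,L)$ be $\alpha$-regular on $\mathcal B(p,C_1t)$, where $p\in Z$, and let $0<\eta\le t$. Then the points of $\mathcal B(p_y,t)$ that are not $\eta$-stable values of $Z$ on $\mathcal B(p_x,C_1t)$ can be covered by $C_1(t/\eta)^{m-\gamma}$ balls of radius $\eta$.*

*Proof.* Take $c$ from Lemma 2.7, an integer $M\ge4\sqrt m/c$, and $C_1\ge(\alpha+1)\sqrt m+1$. Let $I_0$ be the cube of side $2t$ centered at $p_y$.

Consider a cube $I\subset I_0$ with side $s$ and center $y_I$. Regularity gives $(x_I,y_I)\in Z$ with $\|x_I-p_x\|\le\alpha\sqrt m\,t$, so that $\mathcal B((x_I,y_I),s/4)\subset\mathcal B(p,C_1t)$. Lemma 2.7 with $r=s/4$ provides a ball of radius $cs/4$, centered in $I$, of $(cs/4)$-stable values on $\mathcal B(p_x,C_1t)$. Divide $I$ into $M^m$ equal cubes. One of them contains the center of this ball and hence lies in the ball. If $s\ge4\eta/c$, that cube consists of $\eta$-stable values.

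Starting from $I_0$, remove such a cube and repeat the operation in the remaining ones, as long as their side is at least $4\eta/c$. The process stops after $j\ge0$ steps, where $M^j\le Mt/\eta$. It leaves $(M^m-1)^j$ cubes of side less than $4\eta/c$, which cover the unstable values.

Define $\gamma$ by $M^{m-\gamma}=M^m-1$. The number of cubes is at most $(Mt/\eta)^{m-\gamma}$, and each is covered by a bounded number of balls of radius $\eta$. Enlarging $C_1$ completes the proof. ∎

## 3. Stability of stochastic generalized equations.

We compare $F_Q$ with $F_P+\ell$, where $\ell$ is a single valued function with a small Lipschitz constant. The choice $\ell=0$ corresponds to the pseudometric $\mathscr H$. Note that

$$|d(y,\Phi_Q(x))-d(y,\Phi(x))|\le\mathscr H(Q,P)\quad\text{whenever }\mathcal G(x)\neq\emptyset.\tag{3.1}$$

THEOREM 3.1. *Let Assumption 2.1 hold and let $S^*$ be a nonempty compact subset of $S(P)$. Assume that, at every point of $S^*$, $\Phi$ is metrically regular with constant $\alpha$ and piecewise Lipschitz of dimension $q$. Fix $\lambda\in[0,1/\alpha)$ and put $\alpha_\lambda:=\alpha/(1-\alpha\lambda)$. Then there are $C,\gamma,\delta>0$ and a neighborhood $U$ of $S^*$ such that the following assertions hold whenever $0<\eta\le t\le\delta$.*

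*(i) For every $\lambda$-Lipschitz $\ell:\mathbb R^n\to\mathbb R^m$ with $\sup_{\mathcal X}\|\ell\|\le\delta$, there is a closed set $E\subset\mathbb R^m$ with*

$$\operatorname{vol}(E)\le C\,t^{m-q}(\eta/t)^\gamma\tag{3.2}$$

*and the following property. For every $y\in\delta\mathcal B\setminus E$ and every $Q$ satisfying*

$$\sup_{x\in\mathcal X}\mathbb H\big(F_Q(x),F_P(x)+\ell(x)\big)\le\eta,\tag{3.3}$$

*the set $S_y(Q)$ is nonempty and*

$$d(x,S_y(Q))\le\alpha_\lambda\,d(y,\Phi_Q(x))+Ct\qquad\forall x\in U.\tag{3.4}$$

*(ii) If $S^*=S(P)$, then for the same $y$ and $Q$,*

$$\mathbb H(S_y(Q),S_y(P))\le\alpha_\lambda\mathscr H(Q,P)+Ct.\tag{3.5}$$

*(iii) Let $S^*=\{x^*\}$. There is a set $E^*\subset\mathbb R^m$, independent of $Q$, whose intersection with any ball of radius $t$ can be covered by $C(t/\eta)^{m-\gamma}$ balls of radius $\eta$, and which has the following property. If $e\in\delta\mathcal B\setminus E^*$, $\rho:=\alpha\|e\|+Ct$, and*

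$$\mathbb D(F_P(x)+e,F_Q(x))\le\eta\qquad\forall x\in\mathcal X\cap\mathcal B(x^*,\rho),$$

*then $S(Q)\cap\mathcal B(x^*,\rho)\ne\emptyset$.*

*Proof.* Part (i). Suppose first that $S^*=\{x^*\}$. Let $Z$ be as in Definition 2.3. Choose $a>0$ such that $Z$ is $\alpha$-regular on $\mathcal B((x^*,0),a)$ and coincides with $\operatorname{gph}\Phi$ there. Let $b$ be given by Lemma 2.6, and let $\delta\le\min\{b,1\}$.

The set $Z^\ell\subset\operatorname{gph}(\Phi+\ell)$ is $\alpha_\lambda$-regular on $\mathcal B((x^*,0),b)$ and coincides with $\operatorname{gph}(\Phi+\ell)$ on this ball. It belongs to a class $\mathscr Z(k,q,L)$ that does not depend on $\ell$, because $(x,v)\mapsto(x,v+\ell(x))$ is $(1+\lambda)$-bi-Lipschitz. Let $C_1$ and $\gamma$ be the constants of Proposition 2.8 for this class and for $\alpha_\lambda$. Put $\Delta_0:=(2+1/\alpha_\lambda)\delta$, and reduce $\delta$ so that

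$$C_1\delta\le b/2,\qquad\delta+\Delta_0\le b,\qquad\delta+\alpha_\lambda\Delta_0\le b/2.$$

The set $Z^\ell$ is a finite union of Lipschitz images of cubes in $\mathbb R^q$, with bounds independent of $\ell$. Hence

$$Z_0:=Z^\ell\cap\mathcal B((x^*,0),b/2)$$

has a $t$-net $T\subset Z_0$ of at most $Ct^{-q}$ points. Apply Proposition 2.8 at each $p\in T$, and let $E$ be the union of all the resulting balls. Then $\operatorname{vol}(E)\le Ct^{-q}(t/\eta)^{m-\gamma}\eta^m$, which is (3.2).

Let $y\in\delta\mathcal B\setminus E$, $x\in\mathcal B(x^*,\delta)$ and $\Delta:=d(y,\Phi(x)+\ell(x))$. We claim that there is $x'$ with

$$(x',y)\in Z_0,\qquad\|x'-x\|\le\alpha_\lambda\Delta.\tag{3.6}$$

If $\Delta\le\Delta_0$, take a point $v\in\Phi(x)+\ell(x)$ nearest to $y$ and apply the regularity of $Z^\ell$ at $(x,v)$. This case includes $x=x^*$, for which $\Delta\le2\delta$. If $\Delta>\Delta_0$, use the point $x'$ obtained for $x^*$. It satisfies $\|x'-x\|\le(1+2\alpha_\lambda)\delta=\alpha_\lambda\Delta_0$. This proves (3.6).

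Choose $p\in T$ within distance $t$ of $(x',y)$. Since $y\notin E$, it is an $\eta$-stable value of $Z^\ell$ on $\mathcal B(p_x,C_1t)$. Lemma 2.2, with $F=F_P+\ell$ and $\tilde F=F_Q$, gives a point of $S_y(Q)$ in this ball. Therefore $S_y(Q)\ne\emptyset$ and

$$d(x,S_y(Q))\le\alpha_\lambda\Delta+(C_1+1)t.$$

By (3.3), $\Delta\le d(y,\Phi_Q(x))+\eta$. As $\eta\le t$, (3.4) follows.

For general $S^*$, cover it by the interiors of finitely many of the balls just obtained, and let $U$ be their union. Take the union of the exceptional sets and the smallest $\gamma$ and $\delta$.

Part (ii). We may choose these balls so small that (2.1) holds for all $x\in U$ and $\|y\|\le\delta$. Since $\mathcal X\setminus U$ is compact and contains no solution, and $\operatorname{gph}\Phi$ is closed, we can reduce $\delta$ so that $d(0,\Phi(x))>3\delta$ outside $U$. Thus

$$d(0,\Phi(x))\le3\delta,\ \ \|y\|\le\delta\quad\Longrightarrow\quad x\in U,\ \ d(x,S_y(P))\le\alpha\,d(y,\Phi(x)).\tag{3.7}$$

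Condition (3.3) gives $\mathscr H(Q,P)\le2\delta$. By (3.1), the implication (3.7) applies to every point of $S_y(Q)\cup S_y(P)$. For $x\in S_y(Q)$ it yields $d(x,S_y(P))\le\alpha\mathscr H(Q,P)$. For $x\in S_y(P)$, (3.1) and (3.4) yield $d(x,S_y(Q))\le\alpha_\lambda\mathscr H(Q,P)+Ct$.

Part (iii). We use $Z$ itself, and take $C_1,\gamma$ that are also valid for the constant $\alpha$. Let $y_i$ run through the points of the lattice $(t/\sqrt m)\mathbb Z^m$ in $2\delta\mathcal B$. For small $\delta$, regularity gives points $(x_i,y_i)\in Z$ with $\|x_i-x^*\|\le\alpha\|y_i\|$, and Proposition 2.8 applies at each of them.

Let $E_i$ be the set of points of $\mathcal B(y_i,t)$ that are not $\eta$-stable values of $Z$ on $\mathcal B(x_i,C_1t)$. Put $E^*:=-\bigcup_iE_i$. A ball of radius $t$ meets a bounded number of the sets $-E_i$, which gives the covering estimate.

If $e\in\delta\mathcal B\setminus E^*$, choose $i$ with $\|e+y_i\|\le t$. Then $-e$ is an $\eta$-stable value on $\mathcal B(x_i,C_1t)$, and this ball lies in $\mathcal B(x^*,\rho)$ if $C\ge\alpha+C_1$. Lemma 2.2, with $F=F_P$, $\tilde F=F_Q-e$ and $y=-e$, gives a point of $S(Q)$ there. ∎

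Taking $\ell=0$ gives statements in terms of the pseudometric alone.

COROLLARY 3.2. *Let the hypotheses of Theorem 3.1 hold with $S^*=S(P)$.*

*(i) There is $\beta>0$ such that, for almost every $y\in\delta\mathcal B$,*

$$S_y(Q)\ne\emptyset,\qquad\mathbb H(S_y(Q),S_y(P))\le C\mathscr H(Q,P)^\beta$$

*whenever $\mathscr H(Q,P)$ is below a positive threshold depending on $y$.*

*(ii) Let $q=m$, $K\ge1$ and $0<\eta\le\delta/K$. For all $y\in\delta\mathcal B$ outside a set of volume at most $CK^{-\gamma}$, and all $Q$ with $\mathscr H(Q,P)\le\eta$, we have $S_y(Q)\neq\emptyset$ and $\mathbb H(S_y(Q),S_y(P))\le CK\eta$.*

*Proof.* Put $\beta:=\gamma/(2(q+\gamma))$. For $t=\eta^\beta$, (3.2) gives

$$\operatorname{vol}(E)\le C\eta^{\gamma/2}.\tag{3.8}$$

Part (i) follows by taking $\eta=2^{-j}$ and applying the Borel–Cantelli lemma. For part (ii), take $t=K\eta$. ∎

REMARK 3.3. For any further measure $Q'$, (3.4) gives

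$$\mathbb D(S_y(Q')\cap U,S_y(Q))\le\alpha_\lambda\mathscr D(Q',Q)+Ct.$$

This is Aubin's property with respect to the measure, up to the term $Ct$. The estimate of [12] concerns only the case $Q=P$. The exponent $\gamma$ comes from a compactness argument, and we do not determine its best value.

## 4. Sample average approximation.

We now return to the right-hand side $y=0$, and show that nondegenerate noise avoids the exceptional set. The empirical measure of an independent sample $\xi^1,\dots,\xi^N$ from $P$ is denoted by $P_N$. For events not known to be measurable, lower bounds refer to inner probability.

### 4.1. Errors with an absolutely continuous limit.

THEOREM 4.1. *Let $\Phi$ be metrically regular with constant $\alpha$ and piecewise Lipschitz at $x^*\in S(P)$. Let $Q_N$ be random measures, $e_N$ random vectors, and $\tau_N\downarrow0$. Assume that $e_N/\tau_N$ converges in distribution to an absolutely continuous law $\mu$, and that for every $K$,*

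$$\sup_{x\in\mathcal X\cap\mathcal B(x^*,K\tau_N)}\mathbb D\big(F_P(x)+e_N,F_{Q_N}(x)\big)=o_p(\tau_N).\tag{4.1}$$

*Then $S(Q_N)\ne\emptyset$ with probability tending to one, and*

$$d(x^*,S(Q_N))\le\alpha\|e_N\|+o_p(\tau_N).$$

*Proof.* Fix $\varepsilon\in(0,1)$, and choose $K$ such that $\|e_N\|\le K\tau_N$ with probability at least $1-\varepsilon$ for large $N$. Apply Theorem 3.1(iii) with $t=\varepsilon\tau_N$ and $\eta=\theta\varepsilon\tau_N$, where $\theta\in(0,1)$ is to be chosen.

The deterministic set $\tau_N^{-1}E^*\cap K\mathcal B$ lies in a union $A_N$ of at most $C_\varepsilon\theta^{\gamma-m}$ balls of radius $\theta\varepsilon$, where $C_\varepsilon$ is independent of $N$ and $\theta$. The $\theta\varepsilon$-neighborhood of $A_N$ thus has volume at most $C'_\varepsilon\theta^\gamma$. By absolute continuity, we can fix $\theta$ so that this neighborhood has $\mu$-measure at most $\varepsilon$ for every large $N$.

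The Prokhorov distance between $\mu$ and the law of $e_N/\tau_N$ tends to zero. Hence $e_N/\tau_N\in A_N$ has probability at most $2\varepsilon$ for large $N$. Also, for large $N$, the supremum in (4.1) over the radius $(\alpha K+C)\tau_N$ is at most $\eta$ with probability at least $1-\varepsilon$.

Consequently, with probability at least $1-4\varepsilon$, $S(Q_N)$ meets $\mathcal B(x^*,\alpha\|e_N\|+C\varepsilon\tau_N)$. Since $C$ does not depend on $\varepsilon$, the conclusion follows. ∎

COROLLARY 4.2. *Let $\Phi$ be metrically regular with constant $\alpha$ and piecewise Lipschitz at $x^*\in S(P)\cap\operatorname{int}\mathcal X$, and let $\mathbb E_P[\kappa^2]<\infty$. Assume that one of the following holds near $x^*$, with a $P$-integrable $L(\xi)\geq0$:*

*(a) $\Gamma(\cdot,\xi)$ is single valued and $L(\xi)$-Lipschitz;*

*(b) $n=m$, $F_P$ is single valued and Lipschitz, and*

$$\langle v-v',x-x'\rangle\ge-L(\xi)\|x-x'\|^2\qquad\forall v\in\Gamma(x,\xi),\ v'\in\Gamma(x',\xi).$$

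*Then $\Gamma(x^*,\xi)$ is almost surely a singleton. If its covariance matrix is nonsingular, then $S(P_N)\ne\emptyset$ with probability tending to one, and*

$$d(x^*,S(P_N))\le\alpha\|F_{P_N}(x^*)-F_P(x^*)\|+o_p(N^{-1/2})=O_p(N^{-1/2}).$$

*Proof.* For fixed $x$ near $x^*$, the set $F_P(x)$ is a singleton. The nonnegative widths $\sigma(\Gamma(x,\xi),u)+\sigma(\Gamma(x,\xi),-u)$ therefore have mean zero, so $\Gamma(x,\xi)$ is almost surely a singleton.

Put $e_N:=F_{P_N}(x^*)-F_P(x^*)$ and $\tau_N:=N^{-1/2}$. The central limit theorem gives the first hypothesis of Theorem 4.1. To verify (4.1), it suffices to show that

$$G_N(u):=\sqrt N\,\big[(F_{P_N}-F_P)(x^*+\tau_Nu)-e_N\big]$$

satisfies $\sup_{\|u\|\le K}\|G_N(u)\|\to0$ in probability. For fixed $u$,

$$\mathbb E\|G_N(u)\|^2\le\mathbb E_P\|\Gamma(x^*+\tau_Nu,\xi)-\Gamma(x^*,\xi)\|^2\to0,$$

by upper semicontinuity and dominated convergence.

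With probability tending to one, $\mathbb E_{P_N}[L]\le\mathbb E_P[L]+1$. On this event there is a constant $\Lambda$ such that $G_N$ is $\Lambda$-Lipschitz in case (a), and satisfies the inequality in (b) with constant $\Lambda$ in case (b). In case (a), uniform convergence follows from convergence on finite nets.

In case (b) we use a monotonicity argument of the kind familiar from convex M-estimation [15]. Fix $h\in(0,1)$ and a finite $(h/2)$-net of $(K+1)\mathcal B$. For $\|u\|\le K$ and $0\ne g\in G_N(u)$, choose a net point $u'$ within $h/2$ of $u+hg/\|g\|$. Then

$$\tfrac h2\|g\|\le\langle g,u'-u\rangle\le\tfrac{3h}2\|G_N(u')\|+\tfrac94\Lambda h^2.$$

Thus $\|g\|\le3\|G_N(u')\|+\frac92\Lambda h$. Let $N\to\infty$ and then $h\downarrow0$. ∎

Case (b) includes subdifferentials of weakly convex integrands whose expectation has a Lipschitz gradient. The constant $\alpha$ cannot be lowered, as the scalar example $\Gamma(x,\xi)=x/\alpha-\xi$ shows.

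### 4.2. Lipschitz integrands.

Although $F_{P_N}-F_P$ need not have a small Lipschitz constant [18], it is exponentially close to a function that does. This is where the freedom to choose $\ell$ in Theorem 3.1 is used.

THEOREM 4.3. *Let the hypotheses of Theorem 3.1 hold with $S^*=S(P)$. Let $\Gamma$ be single valued, bounded, and $L$-Lipschitz in $x$ for every $\xi$. For each $\alpha'>\alpha$ there are $C,c,\delta>0$ and a neighborhood $U$ of $S(P)$ such that the following assertions hold for every $N$.*

*(i) With probability at least $1-Ce^{-cN}$, there is a set $E_N$ of volume at most $Ce^{-cN}$ such that, for all $y\in\delta\mathcal B\setminus E_N$, $S_y(P_N)\neq\emptyset$ and*

$$d(x,S_y(P_N))\le\alpha'd(y,\Phi_{P_N}(x))+Ce^{-cN}\qquad\forall x\in U.$$

*(ii) Suppose also that $\xi=(\xi',\xi'')$ and $\Gamma(x,\xi)=\Gamma_0(x,\xi')-\xi''$, where $\xi''\in\mathbb R^m$ is bounded and its conditional density given $\xi'$ is bounded by a constant. Then, with probability at least $1-Ce^{-cN}$,*

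$$S(P_N)\ne\emptyset,\qquad\mathbb H(S(P_N),S(P))\le\alpha'\mathscr H(P_N,P)+Ce^{-cN}.$$

*Proof.* By enlarging $C$, we need only consider large $N$.

Part (i). Choose $\lambda>0$ with $\alpha_\lambda=\alpha'$, and take $\delta$ and $U$ from Theorem 3.1. Put

$$D_N:=F_{P_N}-F_P,\qquad c_0:=\frac{\lambda^2}{2mL^2},\qquad h:=e^{-c_0N/(4n)}.$$

Let $T\subset\mathcal X$ be an $h$-net with at most $Ch^{-n}$ points. For distinct $x,x'\in T$, Hoeffding's inequality applied to each coordinate gives

$$\operatorname{Prob}\{\|D_N(x)-D_N(x')\|>\lambda\|x-x'\|\}\le2me^{-c_0N}.$$

Hence $D_N$ is $\lambda$-Lipschitz on $T$ with probability at least $1-Ce^{-c_0N/2}$. On this event, Kirszbraun's theorem extends $D_N|_T$ to a $\lambda$-Lipschitz function $\ell$ on $\mathbb R^n$, and

$$\sup_{\mathcal X}\|D_N-\ell\|\le(2L+\lambda)h=:\eta.$$

Hoeffding's inequality on a fixed finite net also gives

$$\operatorname{Prob}\{\mathscr H(P_N,P)>\delta/2\}\le Ce^{-cN}.\tag{4.2}$$

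Outside the two exceptional events, $\sup_{\mathcal X}\|\ell\|\le\delta$ for large $N$. Apply Theorem 3.1(i) with $t=\eta^\beta$, and use (3.8).

Part (ii). Apply part (i) to the integrand $\tilde\Gamma(x,\xi):=\Gamma_0(x,\xi')-\mathbb E_P[\xi'']$, which has the same mean as $\Gamma$. The resulting event and the set $E_N$ depend only on the components $\xi'$ of the sample. Put

$$y_N:=\mathbb E_{P_N}[\xi'']-\mathbb E_P[\xi''].$$

Then $\tilde\Phi_{P_N}=\Phi_{P_N}+y_N$ and $S(P_N)=\tilde S_{y_N}(P_N)$, where tildes refer to $\tilde\Gamma$.

Given the components $\xi'$, the vector $y_N$ has a density bounded by $CN^m$. So on the event of part (i), the conditional probability that $y_N\in E_N$ is at most $CN^me^{-cN}$. By Hoeffding's inequality, $\|y_N\|>\delta$ has probability at most $Ce^{-cN}$. If $y_N\in\delta\mathcal B\setminus E_N$, part (i) gives $S(P_N)\ne\emptyset$ and

$$d(x,S(P_N))\le\alpha'd(0,\Phi_{P_N}(x))+Ce^{-cN}\le\alpha'\mathscr H(P_N,P)+Ce^{-cN}\qquad\forall x\in S(P).$$

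The event that the outer inequality holds on $S(P)$ is measurable, since $S(P_N)$ is a measurable compact valued function of the sample. We may therefore integrate the conditional bound, and absorb $N^m$ by reducing $c$.

Finally, (3.1), (3.7) and (4.2) give $\mathbb D(S(P_N),S(P))\le\alpha\mathscr H(P_N,P)$ with probability at least $1-Ce^{-cN}$. ∎

Here $\mathscr H(P_N,P)=O_p(N^{-1/2})$ by [20, Example 19.7]. Thus, under (ii), the entire solution set converges in Hausdorff distance at the rate $N^{-1/2}$. By the Borel–Cantelli lemma, the sample average problem is almost surely solvable for all large $N$.

## 5. Failure of solvability under degenerate noise.

In the following example $\mathcal G\equiv\{0\}$, and $\mathcal X$ is any ball centered at the true solution. All hypotheses of Theorem 4.3(i) hold. So do those of Corollary 4.2, except that the covariance is singular.

THEOREM 5.1. *There are a probability measure $P$ on a compact set $\Xi\subset[0,1]$ and a continuous $\Gamma:\mathbb R^5\times\Xi\to\mathbb R^4$ such that:*

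*(i) $\Gamma(\cdot,\xi)$ is Lipschitz, with a constant independent of $\xi$;*

*(ii) $F_P$ is semialgebraic, has exactly one zero, and satisfies (2.1) for all $(x,y)$ with $\alpha=7$;*

*(iii) almost surely, $F_{P_N}$ has no zero in $\mathbb R^5$ for all large $N$.*

The construction starts from the Hopf fibration. It hides an atypical sampling error at a location that depends on the sample, as in [18]. It also forces the solution to encode the sample, a device known from lower bounds in learning theory [5].

*Proof.* *Step 1: the mean.* For $p=(z,w)\in\mathbb C^2$, put

$$H(p):=\frac{(2z\bar w,\ |z|^2-|w|^2)}{\|p\|}\in\mathbb C\times\mathbb R=\mathbb R^3,\qquad H(0):=0.$$

This map is Lipschitz, onto, norm preserving, and invariant under $p\mapsto e^{i\vartheta}p$. For unit vectors, $\langle H(p),H(p')\rangle=2r^2-1$, where $r\in[0,1]$ is the modulus of the Hermitian product of $p$ and $p'$. A choice of phase makes the real inner product of $p$ and $p'$ equal to $r$, and $r\ge2r^2-1$. By the law of cosines, for every $p_0$ and $y$ there is therefore $p$ with

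$$H(p)=y,\qquad\|p-p_0\|\le\|y-H(p_0)\|.\tag{5.1}$$

The function $G(z,w):=\operatorname{Re}z-|\operatorname{Im}z|-|w|$ is $\sqrt3$-Lipschitz. If $G(p)>0$, then $|\arg z|<\pi/4$ and $\|p\|\le\sqrt2|z|$. Rotate the phase of $p$ so that $|\arg z|$ increases. Then $G$ decreases at a rate of at least $|z|$, and it is nonpositive when $|\arg z|=\pi/4$. So a rotation that moves $p$ by at most $\sqrt2\,G(p)$ brings it into $\{G\le0\}$.

Together with (5.1), this shows that for $G(p_0)\le0$ and any $y$, there is $p$ with

$$G(p)\le0,\qquad H(p)=y,\qquad\|p-p_0\|\le(1+\sqrt6)\|y-H(p_0)\|.\tag{5.2}$$

For $v=(a,b,w)\in\mathbb R\times\mathbb R\times\mathbb C=\mathbb R^4$ and $t\ge0$, define

$$T_t(v):=(|b|+|w|-|a|-t+ib,\ w),\qquad h(v,t):=H(T_t(v)).$$

Then $h$ is Lipschitz and semialgebraic, and $G(T_t(v))=-|a|-t$. It follows that

$$h(v,t)=0\iff v=0\text{ and }t=0.\tag{5.3}$$

Given $v$ and a point $p=(z',w')$ with $G(p)\le0$, put $v':=(\pm|G(p)|,\operatorname{Im}z',w')$, taking the sign of $a$ (either sign if $a=0$). Then $T_0(v')=p$ and $\|v'-v\|\le2\|p-T_0(v)\|$. By (5.2), $h(\cdot,0)$ is globally metrically regular with constant $2(1+\sqrt6)<7$.

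*Step 2: averages that determine the sample.* There is a Cantor set $\Xi\subset[0,1]$ that is linearly independent over $\mathbb Q$ [14]. Let $P$ be a nonatomic probability measure on it, with mean $s^*$. By linear independence, the average of $N$ distinct points of $\Xi$ determines both $N$ and the set of these points. In particular, the sample mean almost surely differs from $s^*$.

By Hoeffding's inequality and inner regularity, there are compact sets $A_N\subset\Xi^N$ with

$$P^N(A_N)\ge1-2e^{-2\sqrt N}-N^{-2},$$

such that every tuple in $A_N$ has distinct entries and an average $s$ with $0<|s-s^*|\le N^{-1/4}$. We ignore the finitely many $N$ for which $A_N$ may be empty.

Let $C_N$ be the compact set of these averages. The sets $C_N$ are pairwise disjoint, omit $s^*$, and shrink to $s^*$. Hence they have pairwise disjoint open neighborhoods $U_N$.

Let $Y_N$ be the compact set of pairs $(s,\xi)$ such that $s$ is the average of a tuple in $A_N$ and $\xi$ is one of its entries. For each $s$, at most $N$ points $\xi$ satisfy $(s,\xi)\in Y_N$. Put

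$$u(s,\xi):=\big(1-d((s,\xi),Y_N)/\varepsilon\big)_+,\qquad\bar u(s):=\mathbb E_P[u(s,\xi)].$$

As $\varepsilon\downarrow0$, the continuous functions $\bar u$ decrease pointwise to zero, because $P$ is nonatomic. By Dini's theorem we can fix $\varepsilon$ so small that $\bar u\le1/2$ and $u(s,\cdot)=0$ for $s\notin U_N$. Then

$$b_N:=\frac{u-\bar u}{1-\bar u}$$

takes values in $[-1,1]$, has mean zero in $\xi$, equals $1$ on $Y_N$, and vanishes for $s\notin U_N$. It is Lipschitz with some constant $\Lambda_N\ge1$. Put $t_N:=1/(N\Lambda_N)$.

*Step 3: the integrand.* For $x=(v,s)\in\mathbb R^4\times\mathbb R$, define

$$\Gamma(x,\xi):=\Big(h(v,0)+\sum_Nb_N(s,\xi)\big[h(v,t_N)-h(v,0)\big],\ \ s-\xi\Big).$$

We have $\|h(v,t_N)-h(v,0)\|\le Ct_N$ and $\Lambda_Nt_N\le1$. The summands are therefore Lipschitz with a common constant. At most one of them is nonzero at any point, so the sum is Lipschitz as well. This gives continuity and (i).

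Since each $b_N$ has mean zero, $F_P(v,s)=(h(v,0),s-s^*)$. Assertion (ii) follows from Step 1.

Finally, suppose that the sample lies in $A_N$ and that $F_{P_N}(v,s)=0$. The last component forces $s$ to be the sample mean. Then $b_N(s,\xi^i)=1$ for all $i\le N$, and all the other summands vanish. The first three components of $F_{P_N}(v,s)$ thus equal $h(v,t_N)$, which is nonzero by (5.3). This contradiction and the Borel–Cantelli lemma prove (iii). ∎

REMARK 5.2. In this example $\mathscr H(P_N,P)\to0$ almost surely, so metric regularity does not imply the solvability hypothesis of [12, Theorem 3.1], even for empirical measures. Now subtract from $\Gamma$ an independent vector that is uniformly distributed on an arbitrarily small ball about the origin. This changes neither $F_P$ nor the Lipschitz constant of $F_{P_N}-F_P$. Yet Theorem 4.3(ii) applies, and the sample average problem becomes almost surely solvable for all large $N$.
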